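# P-Completeness of Linear Optimization at Inverse-Polynomial Accuracy, with Sharp Thresholds for One Interior-Point Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that linear optimization in $n$ variables remains P-complete when the data lie in $\{0,\pm1\}$, an optimal primal-dual pair is bounded by $1$, and the residuals need only be reduced by the factor $n^{-\gamma}$, for any fixed $\gamma>0$. So, unless P = NC, no method whose iterations take polylogarithmic parallel time and polynomial work can gain each digit of accuracy in polylogarithmically many iterations.

We also determine how much one such iteration can achieve from an exact center. One full Newton step reduces the duality gap by the factor $1-\theta$ if $\theta\le n^{-1/2}$. On the infeasible central path of Roos, one step reduces the residuals by this factor if $\theta\le 1/(2n)$. The two tasks become P-complete for $\theta=n^{-\beta}$ with any fixed $\beta<1/2$ and $\beta<1$, respectively. These thresholds concern a single step, not the total number of iterations.

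**Keywords:** Linear optimization, interior-point method, full-Newton step, P-completeness, parallel complexity.

**AMS Subject Classification:** 90C05, 90C51, 68Q17

## 1 Introduction

Since the work of Karmarkar [17], Interior-Point Methods (IPMs) for Linear Optimization (LO) have been compared by the number of iterations they need per digit of accuracy. We consider the pair

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. Renegar [22] obtained the bound $O(\sqrt n)$. The self-dual embedding [28] gives this bound without a feasible starting point, and Lee and Sidford [19] replaced $n$ by $m$, up to logarithmic factors.

The infeasible IPM of Roos [23] multiplies the duality gap and the residuals by $1-\theta$ in each iteration, with $\theta$ of order $1/n$. Roos argued that such patient steps are preferable to greedy ones, and conjectured that the order $1/\sqrt n$ is attainable. The estimate on which this conjecture rested was refuted in [12].

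This leaves a more basic question. Are small steps forced by Newton's method, or by the problem itself? The lower bounds in [1, 2, 4, 26] apply to specified classes of barrier methods. They do not exclude a method that uses other linear algebra and needs only polylogarithmically many iterations per digit. Dunagan, Spielman and Teng [7] asked whether well-conditioned problems, at least, always need fewer iterations.

Parallel complexity offers a way to treat all such methods at once, because linear systems can be solved in polylogarithmic parallel time [3]. LO is known to be P-complete [6], also in an approximate version [24] and for positive data [27]. These results do not answer the question, however. In their reductions a violation of the constraints may double at every gate of a Boolean circuit, so the tolerance has to be exponentially small. This is compatible with a method that needs one iteration per digit.

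We construct an LO model of a circuit that has polynomial size and amplifies the total violation of the gates by at most a factor 7. It has the following consequences.

1. **Low accuracy.** For every fixed $\gamma>0$ it is P-complete to reduce the residuals by the factor $n^{-\gamma}$, even if the data lie in $\{0,\pm1\}$ and an optimal pair is bounded by $1$ (Theorem 5.1).
2. **Iteration counts.** Suppose a method has iterations of polylogarithmic parallel time and polynomial work, and needs $n^\beta$ of them per digit. Then all circuits with $N$ gates can be evaluated in parallel time $N^{31\beta+o(1)}$. Polylogarithmically many iterations would give P = NC (Corollary 5.2).
3. **One feasible step.** Given a point on the central path, it is P-complete to reduce the duality gap by the factor $1-n^{-\beta}$, for every fixed $\beta<1/2$ (Theorem 5.3).
4. **One infeasible step.** Given a center of Roos's perturbed problems, it is P-complete to find a feasible point after the perturbation has been reduced by the factor $1-n^{-\beta}$, for every fixed $\beta<1$ (Theorem 5.4).
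5. **Games and packing problems.** For every fixed $\gamma>0$ it is P-complete to approximate the value of a matrix game with additive error $n^{-\gamma}$, or of a packing problem with relative error $n^{-\gamma}$, even if the entries are bounded by 3 (Theorem 5.5).

Full Newton steps attain the exponents $1/2$ and $1$ in items 3 and 4. Hence both exponents are optimal for a single parallel step, unless P = NC. Item 5 complements the parallel algorithms of [11, 20], whose running time is polynomial in $1/\varepsilon$, and the oracle lower bounds of [5].

The closest earlier work comes from the theory of interactive proofs. The refereed games of Feige and Kilian [9] and the no-signaling proofs of Kalai, Raz and Rothblum [16] give robust linear models of computations. Kalai, Raz and Regev [15] used the latter to prove hardness results for LO. For a circuit with $N$ gates these models have quasi-polynomial size $2^{(\log N)^{O(1)}}$, which yields neither a polynomial reduction nor a polynomial bound on iterations. Low-accuracy models of polynomial size are known for stable matching [8], but that problem is not known to be P-complete. To our knowledge, polynomial size for arbitrary circuits is new.

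Several ingredients are borrowed. Locally consistent distributions come from Sherali and Adams [25], and polynomial fingerprints with a fresh key on each level from [21]. Fingerprints are used to locate the first error of a computation in [9], and hash trees are combined with local consistency in [14]. Steering the central path by repeated constraints is a device from [4].

The paper is organized as follows. Section 2 recalls what a Newton step achieves and fixes the model of computation. Section 3 describes the LO model of a circuit, and Section 4 contains its analysis. The complexity results are derived in Section 5, and Section 6 has some concluding remarks.

We write $e$ for the all-one vector and $\|\cdot\|$ for the 2-norm. Products and quotients of vectors are componentwise. The bracket $[S]$ equals $1$ if the statement $S$ holds, and $0$ otherwise.

## 2 Full-Newton steps and parallel complexity

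### 2.1 Central path and perturbed problems

The $\mu$-center of $(P)$ and $(D)$ is the feasible pair with $xs=\mu e$. We omit $y$, which is determined by $s$. One iteration of a feasible IPM addresses the following task, where $0<\theta\le1$.

**Task F($\theta$).** Given $(A,b,c)$ and a $\mu$-center, find a feasible pair with duality gap at most $(1-\theta)n\mu$.

In the infeasible case we follow [23]. A number $\zeta>0$ is given such that some optimal pair satisfies $\|x^*+s^*\|_\infty\le\zeta$. The starting point is $(x^0,y^0,s^0)=\zeta(e,0,e)$, with residuals $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. For $0\le\nu\le1$ the perturbed problems $(P_\nu)$ and $(D_\nu)$ have the constraints

$$Ax=b-\nu r_b^0,\quad x\ge0,\qquad A^Ty+s=c-\nu r_c^0,\quad s\ge0 .$$

For $\nu>0$, their center is the feasible pair with $xs=\nu\zeta^2e$.

**Task I($\theta$).** Given $(A,b,c)$, $\zeta$, $\nu$ and the center of $(P_\nu)$ and $(D_\nu)$, find $\nu^+\in[0,(1-\theta)\nu]$ and a feasible pair for $(P_{\nu^+})$ and $(D_{\nu^+})$.

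Neither task asks for a well centered output.

### 2.2 What one Newton step achieves

The next lemma is known; part (ii) is a version of the analysis in [23]. We include the short proof.

**Lemma 2.1** *One full Newton step solves*

(i) *Task F($\theta$), if $\theta\le1/\sqrt n$;*

(ii) *Task I($\theta$), if $\theta\le1/(2n)$.*

**Proof:** (i) Solve $A\Delta x=0$, $A^T\Delta y+\Delta s=0$ and $s\Delta x+x\Delta s=-\theta\mu e$. The vectors $\Delta x/x$ and $\Delta s/s$ are orthogonal and have sum $-\theta e$. So their norms are at most $\theta\sqrt n\le1$, and the new pair is feasible. Its gap is $(1-\theta)n\mu$.

(ii) Put $\mu=\nu\zeta^2$, $x'=(1-\nu)x^*+\nu\zeta e$ and $s'=(1-\nu)s^*+\nu\zeta e$. The pair $(x',s')$ is feasible for the perturbed problems, so $(x-x')^T(s-s')=0$. Since $x'^Ts'\le n\mu$, we get

$$\nu\zeta\, e^T(x+s)\le x^Ts'+s^Tx'=n\mu+x'^Ts'\le 2n\mu .$$

Thus $e^T(x+s)\le2n\zeta$. Now solve

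$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=0,$$

and put $d_x=\Delta x/x=-\Delta s/s$. Let $g=\theta\nu(x^*-\zeta e)/x$ and $g'=\theta\nu(s^*-\zeta e)/s$. Then $d_x-g$ lies in the null space of $A\,\mathrm{diag}(x)$, and $d_x+g'$ lies in its row space. Moreover $|g|\le\theta s/\zeta$ and $|g'|\le\theta x/\zeta$. Hence $\|d_x\|\le\|g\|+\|g'\|\le2n\theta\le1$, and the new pair is nonnegative. $\square$

### 2.3 Circuits and P-completeness

All data are rational. NC denotes the class of problems that can be solved in polylogarithmic time by polynomially many processors. It contains the solution of linear systems and everything computable in logarithmic space [3, 10]. It is generally believed that P $\ne$ NC.

We call the iterations of a method *parallel* if each of them is an NC computation and the stored data stay bounded by a fixed polynomial in the input length. Initialization and output count as iterations. Such an iteration may read all of $A$ and solve polynomially many linear systems of any form simultaneously.

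A *circuit* has gates $1,\dots,N$. Gate $t$ is either a constant or the NAND of two gates $i,j<t$. For $w\in\{0,1\}^N$, let $V_t(w)=1$ if $w$ violates the equation of gate $t$, and $V_t(w)=0$ otherwise. Put $V=\sum_tV_t$. Exactly one vector $w^*$ has $V(w^*)=0$. Computing the *value* $w^*_N$ is P-complete [10, 18].

We call a task *P-complete* if it can be solved in polynomial time and if every circuit can be mapped, in logarithmic space, to a valid instance such that $w_N^*$ can be computed in NC from any correct answer. An NC algorithm for such a task implies P = NC. A randomized one implies that all of P has randomized NC algorithms. All tasks in this paper reduce to LO, so only the hardness needs proof.

## 3 A linear model of a circuit

### 3.1 Idea underlying the model

Let $w$ be a random assignment, and call gate $t$ *wrong* if $w_t\ne w_t^*$. The first wrong gate is always violated. So the probability that the output is wrong is at most the expectation of $V$. In this argument nothing is amplified, but it needs the joint distribution of all gates.

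An LO problem of polynomial size can hold joint distributions of only $O(\log N)$ bits at a time. We therefore replace the event "$t$ is the first wrong gate" by a randomized test, called a *flag*, that reads $O(\log N)$ parities of $w$.

We then run this test twice, independently. A flagged gate that is not violated has a wrong input, so the second run should flag an earlier gate. By symmetry, however, the second run precedes the first at most half of the time. Hence flags can occur only to the extent that gates are violated. We will arrange that each step of this reasoning involves only $O(\log N)$ parities.

### 3.2 Fingerprints

We assume that $N=a^a$ for an integer $a\ge5$. This is achieved by putting constant gates in front, which enlarges a circuit of size $N'$ to size $N'^{\,1+o(1)}$. Let $q$ be the power of 2 with $64a^3\le q<128a^3$, and let $\mathbf F$ be the field with $q$ elements. Put

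$$\delta=\frac{a^2}{q}\le\frac1{64a}. \tag{1}$$

The gates, from left to right, form the leaves of the complete $a$-ary tree of height $a$. Leaves have height 0, and the children of a node $u$ are $u1,\dots,ua$.

A *key* is a pair $\rho=(r,\sigma)\in\mathbf F^a\times\mathbf F^a$. For a leaf $t$ we put $\Phi_t^\rho(w)=w_t$. For a node $u$ of height $k\ge1$, and $1\le l\le a$, we define

$$\Phi_u^\rho=\sum_{l'=1}^{a}r_k^{\,l'-1}\,\Phi^\rho_{ul'},\qquad \Psi^\rho_{ul}=\sum_{l'<l}\sigma_k^{\,l'-1}\,\Phi^\rho_{ul'}, \tag{2}$$

with $0^0=1$. So $\Phi_u^\rho$ is a fingerprint of the gates below $u$, and $\Psi_{ul}^\rho$ is a fingerprint of the left siblings of $ul$. Each is linear over $\mathbf F_2$ and consists of $\log_2q$ parities of $w$. We use two lists.

- The *record* $R_u^\rho$ consists of $\Phi_v^\rho$ and $\Psi_v^\rho$ for all nodes $v$ on the path from the root to $u$, including $u$ but not the root.
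- The *child list* of an inner node $u$ is $C_u^\rho=(\Phi^\rho_{u1},\dots,\Phi^\rho_{ua})$.

If $u$ has height $k\geq 1$, then $R_u^\rho$ does not depend on $\sigma_k$, and $C_u^\rho$ depends on the key only through $r_1,\dots,r_{k-1}$.

### 3.3 Views and constraints

A *view* is named by a tuple $(t,\rho,i,j,t',\rho',k)$, where $t,i,j,t'$ are leaves, $\rho,\rho'$ are keys and $1\le k\le a$. It observes

$$R_t^\rho,\quad w_i,\quad w_j,\quad R_{t'}^{\rho'},\quad C_u^{\rho'},$$

where $u$ is the ancestor of $t'$ of height $k$. These are $d=5a\log_2q+2\le N$ parities. We extend their span to a space of dimension exactly $d$, and represent the view by a $d\times N$ matrix $B$ over $\mathbf F_2$ whose rows form a basis of this space. Views with different names are regarded as different.

Let $p$ be the number of views and $Q=2^d$. For each view $B$ and each $\alpha\in\mathbf F_2^d$ we introduce a variable $x_{B,\alpha}$, which stands for the probability that $Bw=\alpha$. Since $q^a=N^{3+o(1)}$, the number of variables is

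$$n_0=pQ=\left(aN^4q^{4a}\right)\left(4q^{5a}\right)=N^{31+o(1)}. \tag{3}$$

We will use that $NQ\le n_0$ and $n_0\ge128$.

For $\omega\in\mathbf F_2^d$ we define

$$\hat x_{B,\omega}=\sum_\alpha(-1)^{\omega^T\alpha}x_{B,\alpha},\qquad\text{so that}\qquad x_{B,\alpha}=\frac1Q\sum_\omega(-1)^{\omega^T\alpha}\hat x_{B,\omega}. \tag{4}$$

The *frequency* of the pair $(B,\omega)$ is $B^T\omega\in\mathbf F_2^N$. The lexicographically first pair with a given frequency is its *representative*. For every other pair $(B,\omega)$, with representative $(B',\omega')$, we impose

$$\hat x_{B,\omega}-\hat x_{B',\omega'}=0 .$$

We write these equations as $Hx=0$. Different pairs with equal frequency belong to different views, so $H$ has entries in $\{0,\pm1\}$. Since (4) is invertible, $H$ has full row rank. Note that $H$ depends only on $N$.

Finally we define three linear forms with coefficients in $\{0,1\}$. Fix a view $B_0$ that observes $w_N$. For each gate $t$, fix a view $B_t$ whose name starts with $t$ and that observes the inputs of this gate.

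- $\operatorname{mass}(x)$ is the sum of all $x_{B_0,\alpha}$.
- $\operatorname{out}(x)$ is the sum of those $x_{B_0,\alpha}$ for which $B_0w=\alpha$ implies $w_N=1$.
- $\operatorname{vio}(x)$ is the sum, over all $t$, of those $x_{B_t,\alpha}$ for which $B_tw=\alpha$ implies $V_t(w)=1$.

Lemma A.1 shows that all these data can be computed in logarithmic space.

**Lemma 3.1** *Let $\bar x_{B,\alpha}=[Bw^*=\alpha]$. Then*

(i) $H\bar x=0$, $\operatorname{mass}(\bar x)=1$, $\operatorname{vio}(\bar x)=0$ *and* $\operatorname{out}(\bar x)=w_N^*$;

(ii) $He=0$, $\operatorname{mass}(e)=Q$ *and* $\operatorname{vio}(e)=NQ/2$;

(iii) *if $Hx=0$, then $e^Tx=p\operatorname{mass}(x)$;*

(iv) *if $\|Hx\|_\infty\le\varepsilon$, then some $x'$ satisfies $Hx'=0$ and $x\le x'\le x+2\varepsilon e$.*

**Proof:** For any $w$, the vector $x^w$ with entries $[Bw=\alpha]$ has $\hat x^w_{B,\omega}=(-1)^{(B^T\omega)^Tw}$. This depends only on the frequency, so $Hx^w=0$. Taking $w=w^*$ gives (i).

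The average of all $x^w$ is $e/Q$. Each $V_t$ has average $1/2$, since flipping $w_t$ flips $V_t$. This gives (ii). The equations for the frequency $0$ say that all views have the same total, which is (iii).

For (iv), replace each $\hat x_{B,\omega}$ by the value at its representative. By (4) this changes each entry of $x$ by at most $\varepsilon$. Then add $\varepsilon e$. $\square$

## 4 Analysis of the model

The aim of this section is the following result.

**Theorem 4.1** *If $x\ge0$ and $Hx=0$, then*

$$|\operatorname{out}(x)-w_N^*\operatorname{mass}(x)|\le7\operatorname{vio}(x).$$

### 4.1 Local inequalities

A real function of $w$ is called *local* if it is a function of $Bw$ for some view $B$. We write $f\preceq f'$ if $f'-f$ is a sum of nonnegative local functions. This relation is transitive, and it is preserved by addition and by averaging.

**Lemma 4.2** *Let $x\ge0$ and $Hx=0$. There is a linear functional $L$ on the real functions of $w$ such that $f\preceq f'$ implies $Lf\le Lf'$, and*

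$$L1=\operatorname{mass}(x),\qquad Lw_N=\operatorname{out}(x),\qquad LV=\operatorname{vio}(x).$$

**Proof:** The functions $\chi_\xi(w)=(-1)^{\xi^Tw}$, with $\xi\in\mathbf F_2^N$, form a basis. Put $L\chi_\xi=\hat x_{B,\omega}$ if $\xi=B^T\omega$, and $L\chi_\xi=0$ if $\xi$ is not a frequency. This is well defined because $Hx=0$. We have

$$[Bw=\alpha]=\frac1Q\sum_\omega(-1)^{\omega^T\alpha}\chi_{B^T\omega}(w),$$

so (4) gives $L[Bw=\alpha]=x_{B,\alpha}\ge0$. All claims follow from this. $\square$

Put $z=w+w^*$ modulo 2, so that $z_t=1$ precisely if gate $t$ is wrong. In the rest of this section all fingerprints are evaluated at $z$. They differ from the fingerprints of $w$ by constants, so this does not affect locality.

The relation $\preceq$ need not survive multiplication by a nonnegative function. We therefore carry the multipliers along. A *weight* is a nonnegative function of one record $R_t^{\rho}$ of a leaf and of two bits $z_i,z_j$. The definition of the views gives the following rule.

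**Locality rule.** *Let $g$ be a weight and $\rho'$ any key. Let $f\ge0$ be a function of $R_{t'}^{\rho'}$ for a leaf $t'$, or of $R_u^{\rho'}$ and $C_u^{\rho'}$ for an inner node $u$. Then $0\preceq gf$.*

Below, $\mathbf E$ denotes the average over all keys. A weight that stands outside this average is kept fixed.

### 4.2 Effect of one node

For a node $v$ other than the root we put

$$f_v^\rho=[\Psi_v^\rho=0]\,[\Phi_v^\rho\ne0].$$

The *flag* $F_u^\rho$ is the product of the $f_v^\rho$ over the nodes $v$ in the record of $u$. It is a function of $R_u^\rho$ with values in $\{0,1\}$, and it equals 1 if $u$ is the root. We write

$$\bar F_u=\mathbf E\,F_u^\rho,\qquad Z_u=\sum_{\text{leaves }t\text{ below }u}\bar F_t,\qquad Z=Z_{\rm root},$$

where $Z_t=\bar F_t$ for a leaf $t$.

Let $u$ have height $k\ge1$, and let $\bar f^\rho_{ul}$ be the average of $f^\rho_{ul}$ over $\sigma_k$ alone. This is a function of $C_u^\rho$. Since $F_u^\rho$ does not depend on $\sigma_k$,

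$$\bar F_{ul}=\mathbf E\left(F_u^\rho\,\bar f_{ul}^\rho\right). \tag{5}$$

Let $P_u^\rho$ be the average of $[\Phi_u^\rho=0]$ over $r_k$ alone. This is also a function of $C_u^\rho$.

**Lemma 4.3** *For every key, every $z$ and every $l$ one has*

$$[\Phi_u^\rho\ne0]\le\sum_{l'=1}^a\bar f^\rho_{ul'}\le1+\delta, \tag{6}$$

$$\sum_{l'>l}\bar f^\rho_{ul'}\le[\Phi^\rho_{ul}=0]+\delta, \tag{7}$$

$$P_u^\rho\le[\Phi^\rho_{ul}=0]+\frac\delta a. \tag{8}$$

**Proof:** If $C_u^\rho=0$, then $\Phi_u^\rho$ and all $\bar f^\rho_{ul'}$ vanish, and the claims hold. Otherwise let $l_0$ be the first position where $C_u^\rho$ is nonzero. Then $\bar f^\rho_{ul'}$ equals $0$ for $l'<l_0$, and $1$ for $l'=l_0$. For $l'>l_0$, (2) shows that $\Psi^\rho_{ul'}$ is a nonzero polynomial in $\sigma_k$ of degree less than $a$. Hence $\bar f^\rho_{ul'}\le a/q=\delta/a$. This proves (6).

If $\Phi^\rho_{ul}=0$, then (7) follows from (6), and (8) is trivial. If $\Phi^\rho_{ul}\ne0$, then $l_0\le l$, which gives (7). In that case $\Phi_u^\rho$ is a nonzero polynomial in $r_k$ of degree less than $a$, which gives (8). $\square$

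### 4.3 Bounds for the flags

The first lemma bounds the total amount of flags. The second says that, if gate $i$ is wrong, some gate is flagged and hardly any flag lies beyond $i$.

**Lemma 4.4** *For every weight $g$ and every node $u$ one has*

$$gZ_u\preceq2g\bar F_u,\qquad g\,\mathbf E[\Phi^\rho_{\rm root}\ne0]\preceq gZ.$$

**Proof:** Let $u$ be an inner node. We multiply (6) by $gF_u^\rho$, apply the locality rule, and average over $\rho$. By (5) this gives

$$g\,\mathbf E\left(F_u^\rho[\Phi_u^\rho\ne0]\right)\preceq g\sum_{l}\bar F_{ul}\preceq(1+\delta)\,g\bar F_u .$$

By induction on the height $k$ of $u$, the right inequality yields $gZ_u\preceq(1+\delta)^kg\bar F_u$. Since $(1+\delta)^a\le2$ by (1), the first claim follows.

If $u$ is not the root, then $F_u^\rho$ already contains the factor $[\Phi_u^\rho\ne0]$. So the left inequality yields $g\bar F_u\preceq gZ_u$, again by induction. Applying it once more, at the root, gives the second claim. $\square$

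**Lemma 4.5** *Let the weight $g$ vanish whenever $z_i=0$. Then*

$$\frac{15}{16}\,g\preceq gZ,\qquad g\sum_{t>i}\bar F_t\preceq\frac1{16}\,g .$$

**Proof:** Let $u_0=i,u_1,\dots,u_a$ be the path from $i$ to the root. Multiplying (8) by $g$ and averaging, we obtain

$$g\,\mathbf E[\Phi^\rho_{u_k}=0]\preceq g\,\mathbf E[\Phi^\rho_{u_{k-1}}=0]+\frac\delta a\,g,\qquad1\le k\le a.$$

Since $g\,[z_i=0]=0$, it follows that

$$g\,\mathbf E[\Phi^\rho_{u_k}=0]\preceq\delta g,\qquad 0\le k\le a. \tag{9}$$

With $k=a$ and Lemma 4.4 we get $(1-\delta)g\preceq gZ$. This implies the first claim.

Every leaf $t>i$ lies below exactly one right sibling of a node on the path. Fix $k\geq 1$, and write $u=u_k$ and $u_{k-1}=ul$. We use, in this order, Lemma 4.4 with (5), then (7) with $F_u^\rho\le1$, and finally (9):

$$g\sum_{l'>l}Z_{ul'}\preceq2g\,\mathbf E\Big(F_u^\rho\sum_{l'>l}\bar f^\rho_{ul'}\Big)\preceq2g\left(\mathbf E[\Phi^\rho_{ul}=0]+\delta\right)\preceq4\delta g .$$

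Summation over $k$ gives the second claim, because $4a\delta\le1/16$. $\square$

### 4.4 The symmetry argument

**Lemma 4.6** *One has $Z\preceq\frac{64}{11}V$.*

**Proof:** Fix a leaf $t$ and a key $\rho$, and put $g=F_t^\rho$. This is a weight, and $g\le z_t$. By Lemma 4.5 we have $\frac{15}{16}g\preceq gZ$. Averaging over $\rho$ and summing over $t$ gives $\frac{15}{16}Z\preceq Z^2$.

Put $Y_t=\sum_{t'\ge t}\bar F_{t'}$. Then $2\sum_t\bar F_tY_t-Z^2=\sum_t\bar F_t^2$, and $0\preceq\bar F_t^2$ by the locality rule. Hence

$$\frac{15}{16}Z\preceq2\sum_t\bar F_tY_t. \tag{10}$$

We proceed by bounding $gY_t$. Suppose that gate $t$ has inputs $i,j<t$. A gate that is wrong has a wrong input or is violated, so $z_t\le z_i+z_j+V_t$. Therefore $gz_i+gz_j+gV_t-g$ is nonnegative. It is a weight, because $R_t^\rho$ contains $z_t$. The functions $gz_i$, $gz_j$ and $gV_t$ are weights as well. The locality rule now gives

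$$gY_t\preceq gz_i\sum_{t'>i}\bar F_{t'}+gz_j\sum_{t'>j}\bar F_{t'}+gV_tZ .$$

We apply Lemma 4.5 to the first two terms, and Lemma 4.4, with $u$ the root, to the last term. This yields

$$gY_t\preceq\frac1{16}\,g\,(z_i+z_j)+2gV_t\preceq\frac18\,g+2V_t .$$

If gate $t$ is a constant, then $z_t=V_t$, and the same bound follows with the terms in $z_i$ and $z_j$ omitted.

Averaging over $\rho$ and substituting into (10), we arrive at

$$\frac{15}{16}Z\preceq\frac14Z+4V,$$

which is the assertion. $\square$

**Proof of Theorem 4.1:** Both $z_N$ and $1-z_N$ are weights. So Lemma 4.5 and the locality rule give $\frac{15}{16}z_N\preceq z_NZ\preceq Z$. By Lemma 4.6,

$$0\preceq z_N\preceq\frac{1024}{165}\,V\preceq7V .$$

As a real function, $z_N$ equals $w_N-w_N^*$ if $w_N^*=0$, and $w_N^*-w_N$ if $w_N^*=1$. Applying the functional of Lemma 4.2 completes the proof. $\square$

**Corollary 4.7** *Let $x\ge0$, $Hx=0$ and $14\operatorname{vio}(x)<\operatorname{mass}(x)$. Then $w_N^*=1$ if and only if $2\operatorname{out}(x)>\operatorname{mass}(x)$.*

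## 5 Complexity results

The instances below are obtained from $H$ and the three linear forms by repetition and by arithmetic on numbers of $O(\log N)$ bits. By Lemma A.1 they can be written down in logarithmic space. The vector $\bar x$ is used only in the proofs.

### 5.1 Inverse-polynomial accuracy

**Theorem 5.1** *Fix $\gamma>0$. Consider problems whose data $A,b,c$ have entries in $\{0,\pm1\}$ and that have an optimal pair with $\|x^*+s^*\|_\infty\le1$. It is P-complete to find $x\ge0$ with*

$$\|b-Ax\|\le n^{-\gamma}\,\|b-Ae\| .$$

*For $\gamma=3$ the reduction has $n=N^{31+o(1)}$.*

**Proof:** Take $c=0$ and the constraints

$$Hx=0,\qquad\operatorname{mass}(x)=1,\qquad\operatorname{vio}(x)=0 .$$

Append zero columns until $n=n_0^{\lceil3/\gamma\rceil}$. By Lemma 3.1, the forms mass and vio are independent on the null space of $H$, so $A$ has full row rank. The vector $\bar x$, extended by zeros, and $s=0$ form an optimal pair.

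The nonzero entries of $b-Ae$ are $1-Q$ and $-NQ/2$. Hence $\|b-Ae\|\le NQ\le n_0$, and any correct answer has $\|b-Ax\|_\infty\le\varepsilon:=n_0^{-2}$.

Discard the appended variables, and take $x'\ge0$ as in Lemma 3.1(iv). In passing from $x$ to $x'$, each of the three forms changes by at most $2n_0\varepsilon$. Thus $|\operatorname{mass}(x')-1|$ and $\operatorname{vio}(x')$ are at most $3n_0\varepsilon$. Theorem 4.1 gives

$$|\operatorname{out}(x)-w_N^*|\le(2+21+3)\,n_0\varepsilon<\frac12 .$$

So $w_N^*$ is found by rounding $\operatorname{out}(x)$. The last claim follows from (3). $\square$

**Corollary 5.2** *Let $\beta\ge0$. Suppose that, on the problems of Theorem 5.1, a method with parallel iterations finds $x\ge0$ with $\|b-Ax\|\le\varepsilon\|b-Ae\|$ within $n^\beta(\log(n/\varepsilon))^{O(1)}$ iterations. Then every circuit with $N$ gates can be evaluated in parallel time $N^{31\beta+o(1)}$ by polynomially many processors. If $\beta=0$, then* P = NC.

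**Proof:** Run the method with $\varepsilon=n^{-3}$ on the instance for $\gamma=3$. $\square$

So a bound with $\beta<1/31$ would give a polynomial parallel speedup for the evaluation of all circuits.

### 5.2 Threshold for a feasible step

**Theorem 5.3** *Fix $0\le\beta<1/2$. Task F($\theta$) is P-complete for $\theta\ge n^{-\beta}$, even if the data are integers of absolute value at most $n$ and the given center is $x=s=e$.*

**Proof:** Put $k=n_0^{\lceil2/(1-2\beta)\rceil}$. We use variables $x\in\mathbf R^{n_0}$ and $\tilde x\in\mathbf R^{k^2}$, so $n=n_0+k^2$. The problem is to minimize $e^Tx+e^T\tilde x$ over the nonnegative solutions of

$$Hx=0,\qquad\operatorname{vio}(x)=\frac{NQ}2,\qquad\operatorname{mass}(x)+k\tilde x_l=Q+k\quad(1\le l\le k^2).$$

The matrix has full row rank, because $He=0$ and $\operatorname{vio}(e)\ne0$. The all-one vector is primal feasible, and $(y,s)=(0,e)$ is dual feasible. So this pair is the $1$-center, with gap $n$.

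For a feasible point put $\lambda=\operatorname{mass}(x)-Q$. Then $\tilde x_l=1-\lambda/k$, and by Lemma 3.1(iii) the objective value is $n-(k-p)\lambda$. The point $(e+k\bar x,0)$ is feasible and has value $n_0+pk\le2kn_0$. By weak duality, no dual feasible solution has a larger value.

Hence a feasible pair with gap at most $(1-\theta)n$ satisfies

$$(k-p)\lambda\ge\theta n-2kn_0 .$$

Now $\theta n\ge n^{1-\beta}\ge k^{2-2\beta}\ge kn_0^2$, and $0<k-p\le k$. It follows that

$$\operatorname{mass}(x)\ge\lambda\ge n_0^2-2n_0>7NQ=14\operatorname{vio}(x).$$

Corollary 4.7 now determines $w_N^*$. $\square$

### 5.3 Threshold for a feasibility step

**Theorem 5.4** *Fix $0\le\beta<1$. Task I($\theta$) is P-complete for $\theta\ge n^{-\beta}$, even if $\zeta=1$ and all numbers in the input have $O(\log n)$ bits.*

**Proof:** We use the linear forms

$$\tau(x)=\frac{2\operatorname{vio}(x)}{NQ},\qquad\lambda(x)=\operatorname{mass}(x)-Q\,\tau(x).$$

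By Lemma 3.1, the pair $(\tau,\lambda)$ equals $(1,0)$ at $e$ and $(0,1)$ at $\bar x$. Moreover,

$$Hx=0\quad\Rightarrow\quad e^Tx=p\,\lambda(x)+n_0\,\tau(x). \tag{11}$$

Put $K=n_0^{\lceil3/(1-\beta)\rceil}$ and

$$\nu=\frac1{8n_0},\quad h=\frac{8n_0}K,\quad\eta=\frac{\nu-h}{1-\nu},\quad\kappa=\Big(\frac1h-1\Big)\frac{p+n_0\eta}K,\quad\pi=\frac{1/2-\nu}{1-\nu}.$$

Since $K\ge n_0^3$, we have $h<\nu$. Consequently

$$0<\eta\le\frac1{7n_0},\qquad0<\kappa\le\frac{p+1}{8n_0}\le\frac14\le\pi\le\frac12 .$$

We use variables $x\in\mathbf R^{n_0}$ and $\tilde x\in\mathbf R^K$, the objective $c=0$, and the constraints

$$Hx=0,\qquad\tau(x)-\eta\lambda(x)=-\eta,\qquad\tilde x_l+\kappa\lambda(x)=\pi\quad(1\le l\le K).$$

The matrix has full row rank, because $He=0$ and $\tau(e)-\eta\lambda(e)=1$. The point $(\bar x,(\pi-\kappa)e)$ and $s=0$ form an optimal pair, so we may take $\zeta=1$. For a parameter $\nu'$, the equations of $(P_{\nu'})$ are

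$$Hx=0,\qquad\tau(x)-\eta\lambda(x)=\nu'(1+\eta)-\eta,\qquad\tilde x_l+\kappa\lambda(x)=\nu'+(1-\nu')\pi, \tag{12}$$

and those of $(D_{\nu'})$ are $A^Ty+s=\nu'e$.

We claim that the center for $\nu'=\nu$ is

$$(x,\tilde x)=\Big(he,\ \frac12e\Big),\qquad s=\nu\Big(\frac1he,\ 2e\Big).$$

The last two right hand sides in (12) are then $h$ and $1/2$, so this point is primal feasible. All complementary products equal $\nu$. It remains to show that $\nu e-s$ is orthogonal to the null space of $A$. Let $(\Delta x,\Delta\tilde x)$ be a null vector, and put $\ell=\lambda(\Delta x)$. Then $\tau(\Delta x)=\eta\ell$ and $\Delta\tilde x_l=-\kappa\ell$. By (11), the inner product is

$$\nu\ell\left(\Big(1-\frac1h\Big)(p+n_0\eta)+K\kappa\right)=0 .$$

This proves the claim. Note that the center is known without evaluating the circuit.

Since $n=n_0+K\le2K$ and $n_0\ge128$, we have

$$\theta\ge\frac{K^{1-\beta}}{2K}\ge\frac{n_0^3}{2K}\ge\frac{64n_0^2}K=\frac h\nu .$$

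Let $(x,\tilde x)$ be feasible for $(P_{\nu^+})$, with $\nu^+\le(1-\theta)\nu$. By (12),

$$\tau(x)-\eta\lambda(x)\le h-\theta\nu(1+\eta)<0 .$$

Because $\tau(x)\ge0$, this implies

$$\operatorname{mass}(x)\ge\lambda(x)>\frac{\tau(x)}\eta\ge7NQ\,\tau(x)=14\operatorname{vio}(x).$$

Again Corollary 4.7 determines $w_N^*$. $\square$

### 5.4 Matrix games and packing problems

The value of a matrix $M$ is $\operatorname{val}(M)=\min\{\max_i(Mx)_i : x\ge0,\ e^Tx=1\}$.

**Theorem 5.5** *Fix $\gamma>0$. The following tasks are P-complete:*

(i) *to approximate $\operatorname{val}(M)$ with additive error $n^{-\gamma}$, for $M\in\{0,\pm1\}^{n\times n}$;*

(ii) *to approximate $\max\{e^Tx : Gx\le e,\ x\ge0\}$ with relative error $n^{-\gamma}$, for $G\in\{1,2,3\}^{n\times n}$.*

**Proof:** Let the rows of $M$ be those of $H$ and $-H$, together with the forms $\operatorname{vio}$ and $\operatorname{mass}-\operatorname{out}$. Then $\varepsilon:=\operatorname{val}(M)\ge0$. If $w_N^*=1$, the vector $\bar x/p$ shows that $\varepsilon=0$.

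Suppose that $w_N^*=0$. Let $x$ be a minimizer, and take $x'\ge x$ as in Lemma 3.1(iv). Then $\operatorname{mass}(x')=e^Tx'/p\ge1/p$. Both $\operatorname{vio}(x')$ and $\operatorname{mass}(x')-\operatorname{out}(x')$ are at most $3n_0\varepsilon$. By Theorem 4.1 we have $\operatorname{out}(x')\le21n_0\varepsilon$. Hence $1/p\le24n_0\varepsilon$, so $\varepsilon\ge1/(24n_0^2)$.

We now repeat rows and columns until $M$ is square, of an order $n$ with $n^{-\gamma}\le1/(200n_0^2)$. This does not change the value, and (i) follows.

For (ii) take $G=M+2ee^T$. The optimal value is $1/(2+\operatorname{val}(M))$. The values in the two cases have ratio at least $1+1/(48n_0^2)$, so the given accuracy separates them. $\square$

## 6 Concluding remarks

Unless P = NC, the small updates of full-Newton step methods are not an artifact of Newton's method. No parallel iteration that is given only the data and an exact center can improve their order by a power of $n$. In particular, no such redesign of the feasibility step allows $\theta$ of order $1/\sqrt n$ at every center of the perturbed problems.

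Long steps are of course possible if they contain sequential work. The recent method of Jiang, Kyng and Zöcklein [13] reduces the gap by a constant factor per iteration, using a sequential inner loop. By Theorem 5.3, a step of that length cannot be carried out in NC unless P = NC.

The thresholds do not bound the total number of iterations, since a method may adapt its steps or use information from earlier iterations. For the total we have only Corollary 5.2. We did not optimize its exponent $1/31$, and we do not know whether it can be raised to $1/2$.

A second question concerns the very first digit. From the starting point $\zeta(e,0,e)$ we proved hardness for a reduction by the factor $n^{-\gamma}$. Whether a constant factor is already hard from this particular point remains open.

## A A technical lemma

**Lemma A.1** *The matrix $H$ and the forms* mass, out *and* vio *can be computed from the circuit in space $O(\log N)$.*

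**Proof:** We have $a\log_2q=O(a\log a)=O(\log N)$. So keys, names of views, and vectors in $\mathbf F_2^d$ all have $O(\log N)$ bits. An irreducible polynomial that defines $\mathbf F$ is found by exhaustive search.

By (2), the coefficient of $w_i$ in a fingerprint is either zero or a product of at most $a$ powers of key entries. It can be computed while walking along the path to leaf $i$. Hence any coordinate of any observed parity is computable in logarithmic space. The same holds for the sum of a subset of these parities, if the subset is given by a bit vector.

To obtain $B$, we scan the $d$ parities of the view, followed by $w_1,\dots,w_d$. We select each parity that is independent of those selected before, until $d$ have been selected. The selection is stored as a bit vector of length $2d$. Independence is tested by running through all subsets of the selected parities and all $N$ coordinates.

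Two frequencies are compared coordinate by coordinate, and a representative is found by running through all pairs $(B,\omega)$. This gives $H$.

Finally, if $B$ observes $w_i$, we find by enumeration the vector $\omega$ for which $B^T\omega$ is the $i$-th unit vector. Then $Bw=\alpha$ implies $w_i=\omega^T\alpha$. This gives the coefficients of the three forms. $\square$
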